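# Submatrix Selection for Matrices with Nonnegative Maximal Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a real $n\times k$ matrix with orthonormal columns and nonnegative $k\times k$ minors has a $k$-row submatrix whose squared smallest singular value is at least $1/(2n)$. Thus the conjecture of Goreinov, Tyrtyshnikov, and Zamarashkin holds within a factor of two on the totally nonnegative Grassmannian, for every $k$. No bound larger than $1/n$ is possible there. Up to row order and signs, this class contains the matrices with at most $k+2$ row directions considered by Xiao. The proof combines an inequality for products of minors, a Schur test for maximum-volume submatrices, and Brouwer's fixed point theorem. We give applications to column selection and to Chebyshev systems. We also construct matrices in the class for which Xiao's determinant-weighted polynomial has a zero below $n^{-1.004}$, so its smallest zero does not give a bound of order $1/n$.

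## 1 Introduction

Let $n>k\ge1$ and $[n]=\{1,\dots,n\}$. For an $n\times k$ matrix $A$ and $I\subseteq[n]$, let $A_I$ consist of the rows with indices in $I$, kept in their original order. The numbers $\Delta_I(A)=\det A_I$, $|I|=k$, are the maximal minors of $A$. Goreinov, Tyrtyshnikov, and Zamarashkin [1] conjectured that every real $U$ with $U^TU=I_k$ satisfies

$$\max_{|I|=k}\sigma_{\min}(U_I)^2\ge\frac1n. \tag{1}$$

A submatrix of maximum volume gives the bound $[k(n-k)+1]^{-1}$, and Xu's interlacing estimate [2] has the same order. Sengupta and Pautov [3] proved (1) for $k=2$, and Sun [4] gave a constructive proof of a weighted form. Acevedo, Blekherman, Debus, Lee, and Riener [5] settled the remaining cases with $n\le7$.

Xiao [6] obtained a bound asymptotic to $(5-\sqrt{13})/(2n)$ for $k=3$. For arbitrary $k$, Xiao proved (1) when the rows have at most $k+2$ directions. These matrices have a further property: after the rows are reordered and some signs are changed, all maximal minors are nonnegative (Proposition 5.1). We show that this property alone gives a bound of order $1/n$, with any number of directions.

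Define

$$\Lambda^+_{n,k}=\min_U\ \max_{|I|=k}\sigma_{\min}(U_I)^2, \tag{2}$$

where $U$ ranges over the compact set of real $n\times k$ matrices with orthonormal columns and nonnegative maximal minors. Their column spaces form the totally nonnegative Grassmannian [7]. This set has the full dimension $k(n-k)$. For a matrix $X$, let $|X|$ be the matrix of absolute values of its entries.

**Theorem 1.1.** *For all $n>k\ge1$,*

$$\frac1{2n}\le\Lambda^+_{n,k}\le\frac1n. \tag{3}$$

*More precisely, if $U^TU=I_k$ and all maximal minors of $U$ are nonnegative, then some nonsingular $U_I$ satisfies*

$$\|U_I^{-1}\|_2\le\bigl\|\,|UU_I^{-1}|\,\bigr\|_2\le\sqrt{2n}. \tag{4}$$

To our knowledge, the previously published bounds covering this class for all $k$ are the general ones, of order $1/(k(n-k))$. Theorem 1.1 gains a factor of order $\min(k,n-k)$ and determines the correct order. In the special cases treated in [3–6], the constants there are better. The upper bound in (3) comes from Xiao's extremal example.

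The lower bound follows from a selection theorem that involves only the absolute values of minors. We abbreviate $S\cup\{g\}$ and $R\setminus\{g\}$ to $S+g$ and $R-g$.

**Theorem 1.2.** *Let $A$ be a real or complex $n\times k$ matrix of rank $k$, where $n\ge k$, and let $\kappa\ge1$. Suppose that*

$$\sum_{g\in R\setminus S}\bigl|\Delta_{S+g}(DA)\,\Delta_{R-g}(DA)\bigr|\le\kappa\max_{|I|=k}|\Delta_I(DA)|^2 \tag{5}$$

*for every positive diagonal matrix $D$ and all $S,R\subseteq[n]$ with $|S|=k-1$, $|R|=k+1$. If $p_i>0$ and $\sum_ip_i\le1$, then some nonsingular $A_I$ satisfies*

$$\bigl\|\operatorname{diag}(\sqrt{p_1},\dots,\sqrt{p_n})\,|AA_I^{-1}|\,\bigr\|_2^2\le\kappa. \tag{6}$$

Condition (5) always holds with $\kappa=k+1$. In Section 2 we prove it with $\kappa=2$ when the maximal minors are nonnegative. Two consequences have constants independent of $k$.

**Corollary 1.3.**

(a) *Let $1\le k<\min(m,n)$, and suppose that all $k\times k$ minors of $M\in\mathbb R^{m\times n}$ are nonnegative. There are a matrix $C$ consisting of $k$ columns of $M$ and a matrix $Y$ such that*

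$$\|M-CY\|_2\le\sqrt{2n}\;\sigma_{k+1}(M).$$

(b) *Let $\nu$ be a probability measure on a Borel set $\Omega\subseteq\mathbb R$. Let $\varphi_1,\dots,\varphi_k$ be real Borel functions on $\Omega$, linearly independent in $L^2(\nu)$, with $\det(\varphi_j(s_i))\ge0$ whenever $s_1<\dots<s_k$. Then there are $t_1,\dots,t_k\in\Omega$ such that every $f$ in their span satisfies*

$$\int f^2\,d\nu\le2\sum_{i=1}^kf(t_i)^2.$$

The three-column bound in [6] is an estimate for the smallest zero of

$$\chi_U(x)=\sum_{|I|=k}\Delta_I(U)^2\det(xI_k-U_I^TU_I). \tag{7}$$

Unlike the uniformly averaged polynomial, $\chi_U$ depends on $U$, so one might expect its smallest zero to give Theorem 1.1. It loses a power of $n$.

**Theorem 1.4.** *For infinitely many $n$ there are $k<n$ and $U\in\mathbb R^{n\times k}$, with orthonormal columns and nonnegative maximal minors, such that $\chi_U$ has a zero in $(0,n^{-1.004})$.*

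We do not determine whether $\Lambda^+_{n,k}=1/n$ in general, and our proof does not provide an efficient selection algorithm.

## 2 A Minor Inequality

A matching on a subset of $[n]$ is noncrossing if it has no two edges $\{a,c\}$, $\{b,d\}$ with $a<b<c<d$. We use the following theorem of Lam [8, Theorems 2.1 and 3.1]. It rests on Postnikov's network parametrization [7] and is the Grassmannian form of a result of Rhoades and Skandera [9].

If $A\in\mathbb R^{n\times k}$ has rank $k$ and nonnegative maximal minors, then there are numbers $F_{\tau,K}\ge0$ such that, for all $k$-element sets $I,J$,

$$\Delta_I(A)\Delta_J(A)=\sum_\tau F_{\tau,\,I\cap J}. \tag{8}$$

The sum runs over the noncrossing perfect matchings $\tau$ of $I\triangle J$ in which every edge joins $I\setminus J$ to $J\setminus I$. Each number $F_{\tau,K}$ depends only on $A$, $\tau$, and $K$.

**Lemma 2.1.** *Let $A\in\mathbb R^{n\times k}$ have rank $k$ and nonnegative maximal minors. Then (5) holds with $\kappa=2$.*

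*Proof.* Positive row scaling preserves the hypothesis, so we may take $D=I_n$. Write $\Delta_I=\Delta_I(A)$, and put $K=S\cap R$ and $N=S\triangle R$. Then $|N|=2(k-|K|)$. For $g\in R\setminus S$, the sets $I=S+g$ and $J=R-g$ satisfy

$$I\cap J=K,\qquad I\setminus J=(S\setminus R)+g,\qquad J\setminus I=(R\setminus S)-g.$$

Suppose that $\tau$ occurs in (8) for this pair. The edge containing $g$ lies inside $R\setminus S$, and every other edge has an endpoint in $S\setminus R$. Hence $g$ is an endpoint of the unique edge of $\tau$ inside $R\setminus S$. A given $\tau$ therefore occurs for at most two values of $g$, and

$$\sum_{g\in R\setminus S}\Delta_{S+g}\Delta_{R-g}\le2\sum_\tau F_{\tau,K}, \tag{9}$$

where $\tau$ now runs over all noncrossing perfect matchings of $N$.

List $N$ in increasing order. Let $I'$ be the union of $K$ with the elements in odd positions, and let $J'$ be its union with those in even positions. Both sets have $k$ elements. In a noncrossing perfect matching, the points between the endpoints of an edge are matched among themselves, so their number is even. Every edge thus joins an odd position to an even position. By (8), the right-hand side of (9) equals $2\Delta_{I'}\Delta_{J'}$, which is at most $2\max_I\Delta_I^2$. □

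Both combinatorial observations in this proof appear in [8]. The first is used there, with signs, to verify the Plücker relations. The second gives an inequality for sorted minors.

## 3 Maximum-Volume Submatrices under Row Scaling

Throughout this section, $A$, $\kappa$, and $p_i$ are as in Theorem 1.2, and $A$ has no zero rows. Write $\Delta_I=\Delta_I(A)$, and put $\Delta_I=0$ when $|I|<k$. A set $I$ with $\Delta_I\ne0$ is called a basis. For a basis $I$, let $T^I=|AA_I^{-1}|$, with rows indexed by $[n]$ and columns by $I$. Cramer's rule gives

$$T^I_{fe}=\frac{|\Delta_{I-e+f}|}{|\Delta_I|}\qquad(f\in[n],\ e\in I). \tag{10}$$

In particular, the rows indexed by $I$ form an identity matrix.

For $h\in\mathbb R^n$, let $\mathcal A(h)$ be the set of bases maximizing

$$\log|\Delta_I|+\sum_{i\in I}h_i.$$

These are the bases of maximum volume after row $i$ is multiplied by $\exp(h_i)$. The first lemma gives one system of weights for which all of them satisfy the required estimate. Its proof is a Schur test. The test vector is chosen by maximizing a sum of logarithms, as in the entropy splitting of Csiszár, Körner, Lovász, Marton, and Simonyi [10].

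**Lemma 3.1.** *For every $h\in\mathbb R^n$ there are $w_1,\dots,w_n>0$ such that*

$$\sum_{f=1}^np_fw_f\,(T^Iu)_f^2\le\kappa\sum_{e\in I}w_eu_e^2 \tag{11}$$

*for all $I\in\mathcal A(h)$ and all $u\in\mathbb R^I$.*

*Proof.* Replacing $A$ by $DA$, with $D$ positive diagonal, replaces $T^I$ by $DT^ID_{I,I}^{-1}$. If weights $\widetilde w_i$ satisfy (11) for the scaled matrix, then substituting $D_{I,I}u$ for $u$ shows that $w_i=\widetilde w_iD_{ii}^2$ satisfy it for $A$. We may therefore assume that $h=0$ and $\max_I|\Delta_I|=1$.

For $|S|=k-1$, define $X^S\in[0,1]^n$ by $X^S_g=|\Delta_{S+g}|$. Let $\mathcal X$ be the convex hull of these vectors. Every nonzero row belongs to a basis, so $\mathcal X$ contains a vector with all coordinates positive. Consequently $\sum_gp_g\log\xi_g$ attains its maximum on $\mathcal X$ at a vector $\xi$ with $0<\xi_g\le1$. Differentiating along the segment from $\xi$ to $X^S$ gives

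$$\sum_gp_g\frac{X^S_g}{\xi_g}\le\sum_gp_g\le1.$$

Fix $I\in\mathcal A(0)$, so that $|\Delta_I|=1$. By (10), column $e$ of $T^I$ is $X^{I-e}$. Hence

$$\sum_f\frac{p_f}{\xi_f}\,T^I_{fe}\le1\qquad(e\in I). \tag{12}$$

If $f\notin I$, apply (5) with $R=I+f$. For every $S$ it gives

$$\sum_{e\in I}T^I_{fe}X^S_e=\sum_{e\in I\setminus S}|\Delta_{R-e}\Delta_{S+e}|\le\kappa.$$

Taking a convex combination, we obtain

$$\sum_{e\in I}T^I_{fe}\,\xi_e\le\kappa. \tag{13}$$

For $f\in I$ the left-hand side of (13) is $\xi_f\le1\le\kappa$. Thus (13) holds for all $f$.

The Cauchy–Schwarz inequality and (13) imply

$$(T^Iu)_f^2\le\Bigl(\sum_{e\in I}T^I_{fe}\xi_e\Bigr)\Bigl(\sum_{e\in I}T^I_{fe}\frac{u_e^2}{\xi_e}\Bigr)\le\kappa\sum_{e\in I}T^I_{fe}\frac{u_e^2}{\xi_e}.$$

Multiply by $p_f/\xi_f$, sum over $f$, and use (12). This proves (11) with $w_i=1/\xi_i$, and these weights do not depend on $I$. □

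The weights $w_i$ may be very unequal. The next lemma will let us choose $h$ so that this does not matter. Let $\mathbf 1_I$ be the indicator vector of $I$, and put

$$\mathcal P=\operatorname{conv}\{\mathbf 1_I: I\text{ is a basis}\}.$$

**Lemma 3.2.** *Suppose that a point $z_I\in\mathcal P$ is assigned to each basis $I$. Then there are $h\in\mathbb R^n$ and a probability measure $\mu$ on $\mathcal A(h)$ such that*

$$\sum_{I\in\mathcal A(h)}\mu(I)\,(\mathbf 1_I-z_I)=0. \tag{14}$$

*Proof.* Consider the convex hull of the points $(\mathbf 1_I,\log|\Delta_I|)\in\mathbb R^{n+1}$, where $I$ runs over the bases. Its upper faces are the faces on which a linear functional of the form $(h,1)$ is maximal. Their projections form a regular polyhedral subdivision of $\mathcal P$, with cells

$$\operatorname{conv}\{\mathbf 1_I:I\in\mathcal A(h)\}.$$

Refine this subdivision to a triangulation without adding vertices [11, Section 2.3]. Extend the assignment $\mathbf 1_I\mapsto z_I$ affinely over each simplex. The result is a continuous map of the compact convex set $\mathcal P$ into itself, so it has a fixed point by Brouwer's theorem. A simplex containing this point has all its vertices indexed by a single set $\mathcal A(h)$. The barycentric coordinates of the fixed point give $\mu$. □

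For matrices with positive maximal minors, the families $\mathcal A(h)$ were described by Farber and Postnikov [12]. We do not need their description.

## 4 Proof of the Selection Bounds

*Proof of Theorem 1.2.* Deleting zero rows preserves the hypotheses and does not change the norm in (6). We may therefore use Section 3. For each basis $I$, let

$$L_I=\max_{\|u\|=1}\sum_fp_f(T^Iu)_f^2>0.$$

This is the left-hand side of (6). Since $T^I$ has nonnegative entries, there is a maximizer $u^I$ with nonnegative coordinates. Put $x^I=T^Iu^I$. The eigenvector equation for $u^I$ is

$$\sum_fp_fT^I_{fe}\,x^I_f=L_Iu^I_e\qquad(e\in I).$$

For $e\in I$ and $f\in[n]$, define

$$q^I_{ef}=\frac{p_f\,x^I_f\,T^I_{fe}\,u^I_e}{L_I}\ge0.$$

Then

$$\sum_fq^I_{ef}=(u^I_e)^2,\qquad\sum_eq^I_{ef}=\frac{p_f(x^I_f)^2}{L_I},\qquad\sum_{e,f}q^I_{ef}=1. \tag{15}$$

If $q^I_{ef}>0$, then $I-e+f$ is a basis by (10); this includes the case $f=e$. Hence

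$$z_I=\sum_{e,f}q^I_{ef}\,\mathbf 1_{I-e+f}\in\mathcal P.$$

Choose $h$ and $\mu$ by Lemma 3.2, and then choose $w$ for this $h$ by Lemma 3.1. For $I\in\mathcal A(h)$, formulas (15) and (11) give

$$\begin{aligned}
\langle w,\mathbf 1_I-z_I\rangle&=\sum_{e,f}q^I_{ef}(w_e-w_f)\\
&=\sum_{e\in I}w_e(u^I_e)^2-\frac1{L_I}\sum_fp_fw_f(x^I_f)^2\\
&\ge\Bigl(1-\frac\kappa{L_I}\Bigr)\sum_{e\in I}w_e(u^I_e)^2.
\end{aligned}$$

By (14), the $\mu$-average of the left-hand side is zero. The last sum is positive for every $I$. Therefore $L_I\le\kappa$ for at least one $I\in\mathcal A(h)$. □

*Proof of the lower bound in Theorem 1.1.* By Lemma 2.1, Theorem 1.2 applies to $U$ with $\kappa=2$ and $p_i=1/n$. It gives the second inequality in (4). The first follows from $\|U_I^{-1}\|_2=\|UU_I^{-1}\|_2$, since taking absolute values of entries cannot decrease the operator norm. □

*Proof of Corollary 1.3.* (a) If $\operatorname{rank}M\le k$, choose $k$ columns that span its range. Otherwise we first find a suitable singular subspace, by the classical Gantmacher–Krein argument.

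For $0<\varepsilon<1$, the $n\times n$ matrix $G_\varepsilon=(\varepsilon^{(i-j)^2})$ has all minors positive [13], and $G_\varepsilon\to I_n$ as $\varepsilon\to0$. Put $M_\varepsilon=MG_\varepsilon$. By Cauchy–Binet, the matrix of $k\times k$ minors of $M_\varepsilon$ is nonnegative and has a strictly positive row. Hence the matrix of $k\times k$ minors of $M_\varepsilon^TM_\varepsilon$ has positive entries.

Let the columns of $U_\varepsilon$ be $k$ leading right singular vectors of $M_\varepsilon$. The vector $(\Delta_I(U_\varepsilon))_I$ is an eigenvector of that positive matrix for its largest eigenvalue. By Perron's theorem its entries have one sign, which we make positive by changing the sign of a column if necessary. A limit point $U$ of $U_\varepsilon$ has orthonormal columns and nonnegative maximal minors, and

$$\|M(I_n-UU^T)\|_2=\sigma_{k+1}(M).$$

Choose $I$ by Theorem 1.1. Let $E$ consist of the columns of $I_n$ indexed by $I$, and put $C=ME$, $Y=U_I^{-T}U^T$, and $\Pi=EY$. Then $\Pi^2=\Pi$ and $U^T\Pi=U^T$, so

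$$M-CY=M(I_n-UU^T)(I_n-\Pi).$$

A projection other than $0$ and $I_n$ has the same norm as its complement. Thus $\|I_n-\Pi\|_2=\|\Pi\|_2=\|U_I^{-1}\|_2\le\sqrt{2n}$, which proves (a).

(b) Put $\varphi=(\varphi_1,\dots,\varphi_k)^T$. The mean of an integrable function with values in a finite-dimensional space belongs to the convex hull of its values; see [14]. Hence

$$\int\varphi\varphi^T\,d\nu=\sum_{i=1}^np_i\,\varphi(s_i)\varphi(s_i)^T$$

for some $s_1<\dots<s_n$ in $\Omega$ and some $p_i>0$ with sum one. The matrix $A$ with rows $\varphi(s_i)^T$ has rank $k$ and nonnegative maximal minors. Take $I$ from Theorem 1.2 with $\kappa=2$. For $f=\varphi^Tc$ we obtain

$$\int f^2\,d\nu=\bigl\|\operatorname{diag}(\sqrt{p_i})\,AA_I^{-1}(A_Ic)\bigr\|^2\le2\|A_Ic\|^2=2\sum_{i\in I}f(s_i)^2.\qquad\square$$

## 5 Constructions with Nonnegative Maximal Minors

**Proposition 5.1.** *Let $A\in\mathbb R^{n\times k}$ have rank $k$, and suppose that its rows lie on at most $k+2$ lines through the origin. After permuting the rows and changing some of their signs, all nonzero maximal minors have the same sign.*

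*Proof.* Call a matrix of full column rank admissible if it has the stated property. This depends only on its column space. Square nonsingular matrices and one-column matrices are admissible. So are two-column matrices: change signs so that the nonzero rows have arguments in $[0,\pi)$, and sort them by argument.

Admissibility passes to orthogonal complements. If $[W\ Z]$ is orthogonal, Jacobi's identity gives

$$\det W_I=\eta\,(-1)^{\sum_{i\in I}i}\det Z_{I^c},$$

where $\eta\in\{1,-1\}$ does not depend on $I$. Apply to both blocks the signed permutation that works for $Z$, and then multiply row $i$ of $W$ by $(-1)^i$.

Admissibility is also preserved when a row is replaced by one or more nonzero multiples of itself. Place these rows consecutively and choose their signs so that the multiples are positive. Each new maximal minor is then zero or a positive multiple of an old one. Zero rows may be inserted anywhere.

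Now take one nonzero row of $A$ from each line that contains one. The orthogonal complement of the resulting column space has dimension at most two, so this smaller matrix is admissible. Restoring the other rows proves the assertion. □

The weighted series–parallel subspaces of Nesterenko [15] are generated by the same two operations. Theorem 1.1 therefore applies to them as well.

*Proof of the upper bound in Theorem 1.1.* For every $n>k\ge1$, Xiao [6, Proposition 5.2] constructs $U$ with orthonormal columns, with rows on at most $k+1$ lines, and with $\max_{|I|=k}\sigma_{\min}(U_I)^2=1/n$. Proposition 5.1, followed if necessary by a change of sign of one column, makes all maximal minors nonnegative. These operations do not change the maximum. □

We turn to Theorem 1.4. For a real $n\times k$ matrix $A$, define

$$\Psi_A(t_1,\dots,t_n)=\sum_{|I|=|J|=k}\Delta_I(A)^2\Delta_J(A)^2\prod_{i\in I\setminus J}t_i\prod_{j\in J\setminus I}(-t_j). \tag{16}$$

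If $U^TU=I_k$, Cauchy–Binet applied to $U^T(xI_n-\operatorname{diag}\mathbf 1_I)U$ gives

$$\chi_U(x)=(x-1)^k\,\Psi_U(t,\dots,t),\qquad x=\frac{t^2}{1+t^2}. \tag{17}$$

The following lemma replaces one row by five and divides the corresponding $t_i^2$ by more than five.

**Lemma 5.2.** *There is $\delta>0$ such that, for every $s\in(0,\delta]$, some $t\in(0,s/\sqrt{5.04}\,]$ has the following property. Let $A\in\mathbb R^{n\times k}$ have rank $k$ and nonnegative maximal minors, and let $i\in[n]$. Then there is $A'\in\mathbb R^{(n+4)\times(k+2)}$, of rank $k+2$ and with nonnegative maximal minors, for which*

$$\Psi_{A'}(t_1,\dots,t_{i-1},t,t,t,t,t,t_{i+1},\dots,t_n)=c\,\Psi_A(t_1,\dots,t_{i-1},s,t_{i+1},\dots,t_n) \tag{18}$$

*with a constant $c>0$.*

*Proof.* Let

$$W=\begin{pmatrix}2&2&0\\0&\sqrt3&0\\0&1&1\\0&0&\sqrt3\\2&0&2\end{pmatrix}.$$

For a pair $K\subset[5]$, let $a_K$ be the minor of $W$ in rows $K$ and the last two columns. For a triple $L\subset[5]$, let $b_L=\det W_L$. Their values are

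| $K$ | 12 | 13 | 14 | 15 | 23 | 24 | 25 | 34 | 35 | 45 |
|---|---|---|---|---|---|---|---|---|---|---|
| $a_K$ | $0$ | $2$ | $2\sqrt3$ | $4$ | $\sqrt3$ | $3$ | $2\sqrt3$ | $\sqrt3$ | $2$ | $0$ |

| $L$ | 123 | 124 | 125 | 134 | 135 | 145 | 234 | 235 | 245 | 345 |
|---|---|---|---|---|---|---|---|---|---|---|
| $b_L$ | $2\sqrt3$ | $6$ | $4\sqrt3$ | $2\sqrt3$ | $8$ | $4\sqrt3$ | $0$ | $2\sqrt3$ | $6$ | $2\sqrt3$ |

Let $y$ be row $i$ of $A$, and let $\lambda>0$. To form $A'$, append two zeros to every other row, and replace $y$ by the five consecutive rows

$$(\lambda W_{j1}\,y,\ W_{j2},\ W_{j3}),\qquad1\le j\le5.$$

A maximal minor of $A'$ vanishes if it uses fewer than two new rows, because of the last two columns. It also vanishes if it uses more than three, because the new rows span a space of dimension at most three. The remaining minors are

$$a_K\,\Delta_I(A)\quad(i\notin I),\qquad\lambda b_L\,\Delta_I(A)\quad(i\in I). \tag{19}$$

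Here the old rows are indexed by $I\setminus\{i\}$, and the new rows by $K$ or $L$. For the first formula, move the two new rows to the bottom; this is an even permutation. For the second, write the three new rows as

$$W_L\operatorname{diag}(\lambda,1,1)\begin{pmatrix}y&0\\0&I_2\end{pmatrix},$$

extract the factor $\lambda b_L$, and move the two unit rows to the bottom. By (19), $A'$ has rank $k+2$ and nonnegative maximal minors.

For $X,Y\subseteq[5]$ put $\omega_t(X,Y)=t^{|X\setminus Y|}(-t)^{|Y\setminus X|}$. With $K,K'$ running over pairs and $L,L'$ over triples, define

$$\begin{aligned}
P(t)&=\sum_{K,K'}a_K^2a_{K'}^2\,\omega_t(K,K'),\\
Q(t)&=\sum_{L,L'}b_L^2b_{L'}^2\,\omega_t(L,L'),\\
H(t)&=\sum_{L,K}b_L^2a_K^2\,\omega_t(L,K).
\end{aligned}$$

Since $|K\triangle L|$ is odd, $\omega_t(K,L)=-\omega_t(L,K)$. Substitute (19) into the left-hand side of (18), and sum over the choices of new rows for fixed $I,J$. The index $i$ contributes the following factors.

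| | $i\notin I\cup J$ | $i\in I\cap J$ | $i\in I\setminus J$ | $i\in J\setminus I$ |
|---|---|---|---|---|
| $\Psi_{A'}$ | $P(t)$ | $\lambda^4Q(t)$ | $\lambda^2H(t)$ | $-\lambda^2H(t)$ |
| $\Psi_A$ | $1$ | $1$ | $s$ | $-s$ |

If $P(t),Q(t)>0$, choose $\lambda^4=P(t)/Q(t)$. Then (18) holds with $c=P(t)$, provided that

$$s=\Phi(t):=\frac{H(t)}{\sqrt{P(t)Q(t)}}.$$

The tables of minors give $H(0)=0$ and

$$P(0)=\sum_Ka_K^4=675,\qquad Q(0)=\sum_Lb_L^4=11872,\qquad H'(0)=\sum_{K\subset L}a_K^2b_L^2=6360.$$

Consequently $\Phi(0)=0$, $\Phi'(0)>0$, and

$$\Phi'(0)^2=\frac{40449600}{8013600}>5.04.$$

Choose $\delta>0$ so that $P,Q>0$ and $\Phi(t)\ge\sqrt{5.04}\,t$ on $[0,\delta]$. For $s\in(0,\delta]$, the intermediate value theorem gives $t\in(0,s/\sqrt{5.04}\,]$ with $\Phi(t)=s$. This choice does not depend on $A$ or $i$. □

*Proof of Theorem 1.4.* Fix $N\ge2$ with $s_0=(N-1)^{-1/2}\le\delta$, and let $A_0$ be the $N\times1$ matrix of ones. Then

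$$\Psi_{A_0}(s_0,\dots,s_0)=N-N(N-1)s_0^2=0.$$

Given $A_j$ and $s_j$, let $s_{j+1}$ be the number $t$ that Lemma 5.2 provides for $s=s_j$. Apply the lemma in turn to each of the rows of $A_j$, and call the result $A_{j+1}$. By induction, $A_j$ has $n_j=5^jN$ rows, more rows than columns, full column rank, and nonnegative maximal minors. Moreover,

$$\Psi_{A_j}(s_j,\dots,s_j)=0,\qquad0<s_j^2\le5.04^{-j}.$$

The matrix $U=A_j(A_j^TA_j)^{-1/2}$ has orthonormal columns, and its maximal minors are a fixed positive multiple of those of $A_j$. By (17), $\chi_U$ vanishes at $s_j^2/(1+s_j^2)<5.04^{-j}$. Since $5.04>5^{1.004}$, this zero is smaller than $n_j^{-1.004}$ for all sufficiently large $j$. □
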